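\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\Large An Input-Sparsity Proximal Method That Matches Every L-BFGS Metric for Large-Scale Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
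\maketitle

\begin{abstract}
A step of a stochastic proximal L-BFGS method works on all $d$ coordinates, even if each of the $n$ samples has only $s\ll d$ nonzero features. A Euclidean step costs about $s$ operations. We ask whether one has to choose between the metric and the sparsity. If the iterates are to be reproduced, one does: under the strong exponential time hypothesis, with the $\ell_1$ regularizer and memory $O(\log d)$, no implementation takes time $d^{1-\varepsilon}$ per step. If only the complexity bound is to be reproduced, one does not. For arbitrary smooth convex losses of linear predictors and a separable convex regularizer, we give a method that reaches high accuracy in $\widetilde O(m^3s(n+\sqrt{n\kappa_m})+m^5)$ operations. Here $\kappa_m$ is the average condition number after the $m$ dominant directions of the data and the $m$ flattest directions of the objective are deleted. It is at most the condition number in every L-BFGS metric of memory $m$, and it can be arbitrarily smaller than the global condition number in every fixed metric. The method is given no metric. It combines a low-rank splitting that keeps the data sparse with a proximal point iteration that finds the flat directions of a nonsmooth function by rank-one updates.
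\end{abstract}

\section{Introduction}
This paper concerns regularized empirical risk minimization with sparse data:
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\ F(x):=\frac1n\sum_{i=1}^n\underbrace{\Big(\phi_i(a_i^\top x)+\frac\mu2\|x\|^2\Big)}_{f_i(x)}+\,h(x).
\end{equation}
The losses $\phi_i$ are convex and $1$-smooth, each $a_i$ has at most $s$ nonzero entries, and $h$ is convex and separable but may be nonsmooth. We write $f$ for the average of the $f_i$ and set $\Sigma:=\frac1n\sum_ia_ia_i^\top$. The elastic net, regularized logistic regression and bound-constrained least squares have this form. In applications to text or categorical data, $s$ is smaller than $d$ by orders of magnitude.

\subsection{Euclidean methods}
Variance-reduced methods such as SVRG and its loopless version solve \eqref{eq:main} with $O((n+\kappa)\log(1/\epsilon))$ samples, where $\kappa=\tr(\Sigma)/\mu$ under importance sampling \cite{KHR,QQR,XZ}. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ \cite{AZ,LLX}. A sample can be processed in about $s$ operations. For the usual regularizers, primal methods achieve this by \emph{lazy updates}, which postpone the work on a coordinate until a sample needs it \cite{KLRT,QQR}. Dual methods recompute primal coordinates on demand \cite{LLX}. Both devices require that the coordinates do not interact in the proximal step.

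The weak point is $\kappa$. One dominant direction of the data, or one flat direction of the objective, can make it arbitrarily large. Uncentered features produce the former and collinear features the latter. On a quadratic, the conjugate gradient method is insensitive to a few outliers at either end of the spectrum \cite{AL}, but the polynomial argument behind this fact does not apply to \eqref{eq:main}.

\subsection{Variable metric methods}
The usual remedy is a metric that differs from a scalar matrix by a term of low rank. Song, Wang, Yuan and Yue \cite{SWYY}, following Luo et al.\ \cite{LCZL}, use an L-BFGS matrix $B$ of memory $m$. Between two updates of $B$, their iteration is
\begin{equation}\label{eq:spqn}
\begin{aligned}
v_k&=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(w_k)+\nabla f(w_k),\\
x_{k+1}&=\argmin_x\Big\{v_k^\top x+\frac1{2\eta}\|x-x_k\|_B^2+h(x)\Big\}.
\end{aligned}
\end{equation}
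Here $i_k$ is uniform, $w_0=x_0$, and $w_{k+1}$ equals $x_k$ with probability $p$ and $w_k$ otherwise. Low-rank metrics built from the leading eigenvectors of $\Sigma$ have been analyzed for ridge regression \cite{GOS}, for sparse linear systems \cite{MNSUW} and for the elastic net \cite{MJ}.

If $F$ has strong convexity modulus $\mu_B$ in the $B$-norm, a change of variables turns the Euclidean sample bounds into bounds with
\begin{equation}\label{eq:kB}
\kappa(B):=\tr(B^{-1}\Sigma)/\mu_B
\end{equation}
in place of $\kappa$. For nonsmooth $h$, however, the proximal step now couples all coordinates. The available solvers \cite{BFO,FG,SWYY} spend at least $d$ operations on it, whereas one test problem in \cite{SWYY} has $d=10^6$ and $s\approx10^3$. Mini-batches help only in part, since the known bounds can still require about $\sqrt{\kappa(B)}$ proximal steps \cite{AZ}. This leads to our question: \emph{can the benefit of an L-BFGS metric be had at the cost of sparse steps?}

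\subsection{Our contributions}
The answer depends on what is to be preserved. The iterates of \eqref{eq:spqn} cannot be computed lazily, unless the strong exponential time hypothesis fails (Theorem~\ref{thm:lower}). This holds even when $B$ is close to the identity.

The complexity bound can be preserved. We define a trimmed condition number $\kappa_m$ with $\kappa_m\le\kappa(B)$ for all L-BFGS matrices $B$ of memory $m$, and we solve \eqref{eq:main} in
\[
\widetilde O\big(m^3s\,(n+\sqrt{n\kappa_m})+m^5\big)
\]
operations (Theorem~\ref{thm:main}). The deleted eigenvalues enter only through logarithms. For example, let $s$ and $m$ be bounded and let $d$ and $\kappa(B)$ be of order $n$. The bounds recalled above then give $n^2$ operations without mini-batches and $n^{3/2}$ with them, provided that $B$ is known. Our bound is $\widetilde O(n)$, and $B$ need not be known. To our knowledge the result is new already for the elastic net. For logistic regression it also gives a gain that no fixed metric gives in the global bounds (Remark~\ref{rem:cases}).

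The proof has two new components.
\begin{itemize}
\item A subspace of dimension $q$ can be cut down to $\widetilde O(sq)$ coordinates while it continues to approximate every $s$-sparse vector almost equally well (Lemma~\ref{lem:split}). The procedure adapts the outlier removal of Dunagan and Vempala \cite{DV}. Row selection \cite{DRVW} gives a related guarantee on average over the rows of a given matrix.
\item A proximal point method that doubles its inverse metric along each unproductive step pays only a logarithmic number of iterations per flat direction, for any strongly convex function (Theorem~\ref{thm:dil}). Space dilation is due to Shor \cite{Shor}, variable metric proximal point methods are studied in \cite{BQ}, and the potential function is that of Byrd and Nocedal \cite{BN}.
\end{itemize}
We join these by known techniques. A low-rank change of metric in a proximal step reduces to a small equation \cite{BFO}. Fixed points of nonexpansive maps can be found by cutting planes \cite{HKS}, and cutting planes in few variables can be nested with a fast method in many \cite{GAG}.

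\subsection{Organization}
Section~\ref{sec:pre} defines $\kappa_m$ and records three known tools. Section~\ref{sec:alg} presents the method, and Section~\ref{sec:conv} counts its iterations. Section~\ref{sec:sub} solves its subproblems and proves the main theorem. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:concl} discusses limitations.

\section{Preliminaries}\label{sec:pre}
We write $\|x\|_B^2=x^\top Bx$ and $\ln_+t=\max\{0,\ln t\}$. For a proper closed convex function $\Phi$ and $B\succ0$, let
\[
\prox^B_\Phi(x):=\argmin_z\big\{\Phi(z)+\tfrac12\|z-x\|_B^2\big\},\qquad\prox_\Phi:=\prox_\Phi^I.
\]
The map $\prox^B_\Phi$ is nonexpansive in the $B$-norm. The maps $I-\prox_\Phi$ and $2\prox_\Phi-I$ are nonexpansive in the Euclidean norm.

\begin{assumption}\label{ass}
Each $\phi_i:\R\to\R$ is convex with a $1$-Lipschitz derivative, $\mu>0$, and $h(x)=\sum_jh_j(x_j)$ with each $h_j$ proper, closed and convex. Each $a_i$ has at most $s$ nonzero entries, and $d\le ns$.
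\end{assumption}

The last condition holds once unused features are removed. We count real arithmetic operations, square roots and random draws at unit cost. As is usual for dual coordinate methods, the same goes for evaluating $\phi_i'$ and the scalar proximal maps of positive multiples of $\phi_i$ and $h_j$.

We are given a point $x_0$, a subgradient $\gamma_0\in\partial F(x_0)$, an accuracy $\epsilon$, and a number
\[
\Gamma\ge\max\big\{2,\ n,\ d,\ 1/\epsilon,\ \mu,\ 1/\mu,\ \|x_0\|,\ \|\gamma_0\|,\ \max_i\|a_i\|,\ \max_i|\phi_i'(0)|\big\}.
\]
Put $\Lambda:=\ln\Gamma$. The notation $\widetilde O$ hides a fixed power of $\Lambda$. A quantity is \emph{moderate} if it is at most $\Gamma^C$ for an absolute constant $C$. By strong convexity, the level set $\mathcal L:=\{x:F(x)\le F(x_0)\}$ lies within distance $2\|\gamma_0\|/\mu$ of $x_0$. Its points, including the minimizer $x^*$, therefore have moderate norm.

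For $B\succeq0$, we call $F$ \emph{$B$-convex} if $F-\frac12\|\cdot\|_B^2$ is convex on $\mathcal L$. In that case
\begin{equation}\label{eq:mono}
(\gamma-\gamma')^\top(p-p')\ge\|p-p'\|_B^2\qquad\text{for }p,p'\in\mathcal L,\ \gamma\in\partial F(p),\ \gamma'\in\partial F(p').
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For $0\le m<d$, define
\[
T_m:=\sum_{j>m}\lambda_j,\qquad\mu_m:=\sup\{\sigma:F\text{ is }\sigma P\text{-convex for some }P\},\qquad\kappa_m:=\frac{T_m}{\mu_m},
\]
where $P$ ranges over the orthogonal projectors of rank $d-m$. Note that $\mu_m\ge\mu$.

\begin{lemma}\label{lem:compare}
Let $B$ be obtained from $\sigma_0I$ by at most $m$ BFGS updates with pairs of positive curvature. If $F$ is $\mu_BB$-convex with $\mu_B>0$, then $\kappa_m\le\kappa(B)$.
\end{lemma}

\begin{proof}
Each update adds one positive semidefinite matrix of rank one and subtracts another. Hence $B$ has at most $m$ eigenvalues below $\sigma_0$ and at most $m$ above it. So there are orthogonal projectors $P,P'$ of rank $d-m$ with $B\succeq\sigma_0P$ and $B^{-1}\succeq P'/\sigma_0$. The first inequality gives $\mu_m\ge\mu_B\sigma_0$. The second gives $\tr(B^{-1}\Sigma)\ge\tr(P'\Sigma)/\sigma_0\ge T_m/\sigma_0$.
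\end{proof}

We use the following three known results.

\begin{lemma}[Halko, Martinsson and Tropp]\label{lem:sketch}
For $m\ge1$, one can compute in $O(\Lambda(nsm+dm^2))$ operations a matrix $U$ with $q\le2m+3$ orthonormal columns such that, with probability at least $1-1/(2\Gamma)$,
\begin{equation}\label{eq:sketch}
\frac1n\sum_i\|a_i-UU^\top a_i\|^2\le8T_m.
\end{equation}
\end{lemma}

\begin{proof}
Let $X=[a_1,\dots,a_n]$, let $\Omega$ be an $n\times(2m+3)$ Gaussian matrix, and let $U$ be an orthonormal basis of the range of $X\Omega$. Theorem~10.5 of \cite{HMT}, with target rank $m+1$ and oversampling $m+2$, gives $\E\|(I-UU^\top)X\|_F\le\sqrt{2nT_m}$. (If $2m+3>\min\{n,d\}$, the residual vanishes almost surely.) By Markov's inequality, \eqref{eq:sketch} holds with probability at least $1/2$. Among $\lceil\log_2(2\Gamma)\rceil$ trials, keep the one with the largest $\|U^\top X\|_F$.
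\end{proof}

\begin{lemma}[Vaidya \cite{Vaidya}]\label{lem:cut}
Let $\mathcal B\subset\{w\in\R^N:\|w\|\le R\}$ be an unknown ball of radius $\varrho$. Suppose that an oracle, queried at $w$, either accepts $w$ or returns $e\ne0$ with $\mathcal B\subset\{z:e^\top(z-w)\le0\}$. Then an accepted point can be found with $O(N\ln(2NR/\varrho))$ queries and $O(N^4\ln(2NR/\varrho))$ further operations.
\end{lemma}

\begin{lemma}[Lin, Lu and Xiao \cite{LLX}]\label{lem:apcg}
Let $D=D_1+D_2$ on $\R^{n'}$, where $D_2$ is separable, proper, closed and convex. Let $D_1$ be $1$-strongly convex, with each partial derivative $L$-Lipschitz in its own coordinate. The accelerated proximal coordinate gradient method satisfies
\[
\E D(\alpha^k)-\min D\le2\Big(1-\frac1{n'\sqrt L}\Big)^k\big(D(\alpha^0)-\min D\big).
\]
It stores two vectors. An iteration evaluates one partial derivative of $D_1$ at a known linear combination of them, evaluates one coordinate of $\prox_{D_2/\sqrt L}$, and changes one entry of each vector.
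\end{lemma}

\section{Algorithm}\label{sec:alg}
The method takes proximal steps on the whole objective $F$, in metrics $H_t^{-1}$. The initial metric $M$ is very stiff along the dominant directions of the data, which makes these steps cheap. Relative to $M$, those directions become flat. The updates of $H_t$ then treat them together with the directions that were flat from the start.

\subsection{Construction of $M$}
Subtracting $UU^\top a_i$ from $a_i$ makes the sample short but dense. The next lemma shows that a few rows of $U$ suffice to make it short.

\begin{lemma}\label{lem:split}
Let $U\in\R^{d\times q}$ have orthonormal columns and let $0<\tau<1$. In $O(dq^3\ln(2/\tau))$ operations one can compute a matrix $W$, obtained from $U$ by setting all but at most $4sq\ln(2/\tau)$ rows to zero, such that
\[
\|a-WU^\top a\|^2\le6\|a-UU^\top a\|^2+4\tau\|a\|^2
\]
for every $a$ with at most $s$ nonzero entries.
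\end{lemma}

\begin{proof}
Let $u_j^\top$ be the rows of $U$. For $S\subset\{1,\dots,d\}$, put $G_S=\tau I+\sum_{j\in S}u_ju_j^\top$. Start with $S=\{1,\dots,d\}$. In each round, remove from $S$ all $j$ with $u_j^\top G_S^{-1}u_j>1/(4s)$. Stop after the first round in which $\det G_S$ falls by a factor less than $2$. Let $W$ retain the removed rows.

Since $\tau I\preceq G_S\preceq2I$, the total decrease of $\ln\det G_S$ is at most $q\ln(2/\tau)$. Hence there are $O(q\ln(2/\tau))$ rounds, each of cost $O(dq^2)$. If the rows of a round are removed one at a time, the numbers $u_j^\top G_S^{-1}u_j$ only increase. Each removal therefore multiplies the determinant by $1-u_j^\top G_S^{-1}u_j\le e^{-1/(4s)}$, which bounds the number of removed rows.

Let $G'$ and $G$ be the matrices before and after the last round. The eigenvalues of $(G')^{-1}G$ lie in $(0,1]$ and have product greater than $1/2$, so $G\succeq G'/2$. Thus $u_j^\top G^{-1}u_j\le1/(2s)$ for all $j$ in the final set $S$.

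Now put $c=U^\top a$ and $r=a-Uc$. If $a_j=0$, then $u_j^\top c=-r_j$. At most $s$ other indices lie in $S$, and each has $(u_j^\top c)^2\le c^\top Gc/(2s)$ by the Cauchy--Schwarz inequality. Therefore
\[
c^\top Gc\le\tau\|a\|^2+\|r\|^2+\tfrac12c^\top Gc.
\]
It follows that $\|(U-W)c\|^2\le c^\top Gc\le2\tau\|a\|^2+2\|r\|^2$. Since $a-Wc=r+(U-W)c$, the claim follows.
\end{proof}

Take $U$ from Lemma~\ref{lem:sketch}, and $W$ from Lemma~\ref{lem:split} with $\tau=\Gamma^{-3}$. For a parameter $\sigma\in[\mu/4,\Gamma^2]$, define
\begin{equation}\label{eq:lift}
J:=\sqrt\sigma\begin{bmatrix}I\\\tau^{-1/2}W^\top\end{bmatrix},\qquad
\hat a_i:=\frac1{\sqrt\sigma}\begin{bmatrix}a_i-WU^\top a_i\\\sqrt\tau\,U^\top a_i\end{bmatrix},\qquad
M:=J^\top J=\sigma\Big(I+\frac{WW^\top}\tau\Big).
\end{equation}
Then $\hat a_i^\top Jx=a_i^\top x$, and $\|M\|$ and $\|M^{-1}\|$ are moderate. For $y=(y',y'')\in\R^d\times\R^q$, put
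\[
\Psi(y):=\frac1n\sum_i\phi_i(\hat a_i^\top y)+\psi(y),\qquad\psi(y):=\frac\mu{2\sigma}\|y'\|^2+h(y'/\sqrt\sigma).
\]
Direct substitution gives
\begin{equation}\label{eq:chain}
F(x)=\Psi(Jx),\qquad\partial F(x)=J^\top\partial\Psi(Jx).
\end{equation}
The function $\psi$ is separable, and each $\hat a_i$ has $O(sm\Lambda)$ nonzero entries. If \eqref{eq:sketch} holds, then Lemma~\ref{lem:split} and the bound $\tau T_0/\sigma\le4$ give
\begin{equation}\label{eq:khat}
\hat\kappa:=\max\Big\{1,\frac1n\sum_i\|\hat a_i\|^2\Big\}\le\frac{48T_m}\sigma+20.
\end{equation}

\subsection{Construction of $H_t$}
An exact proximal step never increases the dual norm of the subgradient. If it fails to reduce that norm by a fixed factor, then \eqref{eq:mono} shows that $F$ is flat along the step, relative to the current metric. We then double $H_t$ in this direction and call the iteration a \emph{dilation}. No secant equation is imposed, and $H_t$ never decreases. It is stored as $M^{-1}$ plus a list of rank-one terms.

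\subsection{A proximal method with dilations for \eqref{eq:main}}
Algorithm~\ref{alg} combines the two constructions. The scalar $r_t$ tracks the $H_t$-norm of the latest subgradient.

\begin{algorithm}[ht]
\caption{A proximal method with dilations for \eqref{eq:main}}\label{alg}
\begin{algorithmic}
\Require $x_0$ and $\gamma_0\in\partial F(x_0)$; an integer $m\ge1$; $\sigma\in[\mu/4,\Gamma^2]$; a tolerance $\delta\in(0,1]$.
\State Form the data in \eqref{eq:lift}. Set $H_0=M^{-1}$ and $r_0=\|\gamma_0\|_{H_0}$.
\For{$t=0,1,2,\dots$}
\State Find $x_{t+1}$ with $\|x_{t+1}-\prox_F^{H_t^{-1}}(x_t)\|_M\le\delta$, as described in Section~\ref{sec:sub}.
\State Set $\Delta_t=x_t-x_{t+1}$ and $\rho_t=\|\Delta_t\|_{H_t^{-1}}$.
\If{$\rho_t\le100\delta$}
\State \Return $x_{t+1}$.
\ElsIf{$\rho_t\le\frac34r_t$}
\State Set $H_{t+1}=H_t$ and $r_{t+1}=\rho_t$.
\Else
\State Set $H_{t+1}=H_t+\Delta_t\Delta_t^\top/\rho_t^2$ and $r_{t+1}=\sqrt2\,\rho_t$.
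\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
The following theorem uses neither the structure of $F$ nor that of $M$. The matrix $B$ appears only in the analysis.

\begin{theorem}\label{thm:dil}
Let $F$ be $B$-convex with $B\succ0$. Let $\beta_1,\dots,\beta_d$ be the eigenvalues of $M^{-1}B$, and put $\mathcal D:=\sum_j\ln_+(1/\beta_j)$. Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] It makes at most $6\mathcal D$ dilations and at most $18\mathcal D+4\ln_+(r_0/\delta)+1$ iterations.
\item[(ii)] At each iteration, $H_t\preceq2(\mathcal D+1)(B^{-1}+M^{-1})$, and $x_t$ is within $M$-distance $\delta$ of $\mathcal L$.
\item[(iii)] The output is within $M$-distance $\delta$ of a point where $F$ has a subgradient of $M^{-1}$-norm at most $101\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Truncate the eigenvalues of $M^{-1/2}BM^{-1/2}$ at $1$ and transform back. The resulting matrix $\bar B$ satisfies $\bar B\preceq B$, $\bar B\preceq M$ and $\bar B^{-1}\preceq B^{-1}+M^{-1}$. In particular, $F$ is $\bar B$-convex.

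Write $|\cdot|_t=\|\cdot\|_{H_t^{-1}}$. We have $H_t\preceq H_{t+1}\preceq2H_t$, and so $|\cdot|_t\le\|\cdot\|_M$. Put $p_0=x_0$ and
\[
p_{t+1}=\prox_F^{H_t^{-1}}(x_t),\qquad\gamma_{t+1}=H_t^{-1}(x_t-p_{t+1})\in\partial F(p_{t+1}).
\]
Then $\|x_t-p_t\|_M\le\delta$ and $\|\gamma_{t+1}\|_{H_t}=|x_t-p_{t+1}|_t\le\rho_t+\delta$. This proves (iii). Together with the update of $r_t$, it also gives
\begin{equation}\label{eq:track}
\|\gamma_t\|_{H_t}\le r_t+2\delta.
\end{equation}

Consider an iteration that does not return, so that $\rho_t>100\delta$. Then $|x_t-p_{t+1}|_t\ge99\delta\ge|x_t-p_t|_t$. Comparing $p_{t+1}$ with $p_t$ in the proximal problem gives $F(p_{t+1})\le F(p_t)$. By induction both points lie in $\mathcal L$, which proves the second part of (ii).

Let $\bar\Delta=p_t-p_{t+1}$. Then $\|\bar\Delta-\Delta_t\|_M\le2\delta$ and $\gamma_{t+1}=H_t^{-1}(\bar\Delta+x_t-p_t)$. From \eqref{eq:mono} and \eqref{eq:track},
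\[
0\le\|\bar\Delta\|_{\bar B}^2\le(\gamma_t-\gamma_{t+1})^\top\bar\Delta\le|\bar\Delta|_t\big(r_t+3\delta-|\bar\Delta|_t\big).
\]
Since $0.98\rho_t\le|\bar\Delta|_t\le1.02\rho_t$, we obtain
\begin{equation}\label{eq:flat}
0\le\|\bar\Delta\|_{\bar B}^2\le1.02\,\rho_t\,(r_t-0.95\rho_t).
\end{equation}
At a dilation we have $r_t<\frac43\rho_t$, so the right side is at most $0.4\rho_t^2$. Because $\bar B\preceq M$, this gives
\begin{equation}\label{eq:half}
\|\Delta_t\|_{\bar B}^2\le(\sqrt{0.4}+0.02)^2\rho_t^2\le\tfrac12\rho_t^2.
\end{equation}

Now consider the potential
\[
V_t:=\tr(\bar BH_t)-\ln\det(\bar BH_t)-d=\sum_j(\theta_j-1-\ln\theta_j),
\]
where the $\theta_j$ are the eigenvalues of $\bar BH_t$. Each summand is nonnegative, and $V_0\le\mathcal D$. A dilation doubles the determinant, and by \eqref{eq:half} it raises the trace by at most $1/2$. It therefore lowers $V_t$ by at least $\ln2-\frac12>\frac16$. Hence there are at most $6\mathcal D$ dilations. Moreover $\theta_j/2-1\le\theta_j-1-\ln\theta_j\le\mathcal D$, which proves the first part of (ii).

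Finally, \eqref{eq:flat} gives $\rho_t\le r_t/0.95$. A dilation thus multiplies $r_t$ by at most $\sqrt2/0.95<(4/3)^2$, and any other iteration multiplies it by at most $3/4$. After $t\ge1$ iterations that do not return, $t'$ of them dilations, we have
\[
100\delta<r_t\le(4/3)^{3t'-t}\,r_0.
\]
Hence $t\le3t'+4\ln_+(r_0/\delta)$, and (i) follows.
\end{proof}

\begin{corollary}\label{cor:iter}
Let $1/\delta$ be moderate. For every $\sigma\in[\mu/4,\Gamma^2]$, the number of iterations and the norms $\|x_t\|$ and $\|H_t\|$ are moderate, and the output $x$ satisfies
\begin{equation}\label{eq:out}
\|x-x^*\|\le\delta\big(\sigma^{-1/2}+101\|M\|^{1/2}/\mu\big).
\end{equation}
If in addition $\sigma\le\mu_m/4$, then there are $O(m\Lambda)$ iterations.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dil} with $B=\mu I$ has $\mathcal D=O(d\Lambda)$ and gives the moderate bounds. Part (iii) and strong convexity give \eqref{eq:out}.

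If $\sigma\le\mu_m/4$, then $F$ is $2\sigma P$-convex for an orthogonal projector $P$ of rank $d-m$. It is also $\mu I$-convex, and hence $B$-convex for $B=\sigma P+\frac\mu2I$. On the intersection of the range of $P$ with the kernel of $W^\top$, we have $\|x\|_B^2\ge\sigma\|x\|^2=\|x\|_M^2$. This subspace has codimension at most $m+q$. So at most $m+q\le3m+3$ of the $\beta_j$ are below $1$, and each is at least $\mu/(2\|M\|)$. Thus $\mathcal D=O(m\Lambda)$.
\end{proof}

\section{A solver for the subproblems and its implementation}\label{sec:sub}

\subsection{A cutting-plane method for the scaled proximal step}
We first reduce a step of Algorithm~\ref{alg} to Euclidean proximal steps on $\Psi$. The map $\mathcal T$ below is the Peaceman--Rachford map \cite{LM} of the subproblem. Its range has small dimension.

\begin{proposition}\label{prop:scaled}
Let $H=M^{-1}+ZZ^\top$, where $Z\in\R^{d\times t}$ is given, and put $N=q+t$. Suppose that $N$, $\|H\|$, $\|x\|$ and $1/\delta$ are moderate. Then $x^+:=\prox_F^{H^{-1}}(x)$ can be computed to within $\delta$ in the $M$-norm with $O(N\Lambda)$ evaluations of $\prox_\Psi$ and $O(\Lambda(dN^2+N^4))$ further operations. The evaluations are made at points of moderate norm, to a tolerance whose inverse is moderate.
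\end{proposition}

\begin{proof}
Put $\hat x=Jx$ and $\hat H=JHJ^\top\succeq0$. The matrix $JM^{-1}J^\top$ is the orthogonal projector onto the range of $J$. The orthogonal complement of that range is $\{(-\tau^{-1/2}Wc,\,c):c\in\R^q\}$. Let $\mathcal W$ be the sum of this complement and the range of $JZ$. Then $\dim\mathcal W\le N$, and $\mathcal W$ contains the range of $\hat H-I$.

The symmetric matrix $C=(\hat H+I)^{-1}(\hat H-I)$ has norm at most $1$ and range in $\mathcal W$. Hence
\[
\mathcal T(w):=C\big(2\prox_\Psi(\hat x+w)-2\hat x-w\big)
\]
is a nonexpansive map of $\mathcal W$ into itself. An orthonormal basis of $\mathcal W$ and the matrix of $C$ in it cost $O(dN^2+N^3)$ operations. After that, evaluating $\mathcal T$ costs one evaluation of $\prox_\Psi$ and $O(dN)$ operations. With $p=\prox_\Psi(\hat x+w)$ and $g=\hat x+w-p\in\partial\Psi(p)$, we have
\begin{equation}\label{eq:pr}
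(\hat H+I)(w-\mathcal T(w))=(\hat H+I)(p-\hat x+g)-(\hat H-I)(p-\hat x-g)=2(p-\hat x+\hat Hg).
\end{equation}

\emph{A fixed point of moderate norm.} Let $p^*=Jx^+$. By \eqref{eq:chain}, some $g^*\in\partial\Psi(p^*)$ satisfies $J^\top g^*=H^{-1}(x-x^+)$. Then $p^*-\hat x+\hat Hg^*=0$. The point $w^*=p^*-\hat x+g^*=(I-\hat H)g^*$ lies in $\mathcal W$ and has $\prox_\Psi(\hat x+w^*)=p^*$. By \eqref{eq:pr}, it is a fixed point of $\mathcal T$.

The norm of $x^+$ is moderate because $\|x^+-x^*\|_{H^{-1}}\le\|x-x^*\|_{H^{-1}}$. The last $q$ entries of $g^*$ are partial derivatives of the smooth part of $\Psi$ at $p^*$, so they are moderate. The equation for $J^\top g^*$ then bounds its first $d$ entries. Thus $\|w^*\|\le R-1$ for a moderate number $R$.

\emph{The oracle.} Fix $\vartheta\in(0,1]$. At a query $w\in\mathcal W$ with $\|w\|>R$, return $w$. Otherwise put $e=w-\mathcal T(w)$, and compute $\tilde e\in\mathcal W$ with $\|\tilde e-e\|\le\vartheta^2/(32R)$. Accept $w$ if $\|\tilde e\|\le\vartheta$, and return $\tilde e$ if not.

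Nonexpansiveness gives $\|w-e-w^*\|\le\|w-w^*\|$, that is, $e^\top(w-w^*)\ge\frac12\|e\|^2$. So whenever $\tilde e$ is returned,
\[
\tilde e^\top(w-w^*)\ge\frac12\Big(\frac{31}{32}\Big)^2\|\tilde e\|^2-\frac{\vartheta^2}{16}\ge\frac\vartheta4\|\tilde e\|.
\]
Every returned half-space therefore contains the ball of radius $\vartheta/4$ about $w^*$ in $\mathcal W$. By Lemma~\ref{lem:cut}, a point $w$ is accepted after $O(N\ln(8NR/\vartheta))$ queries.

\emph{Accuracy.} At the accepted point, $\|e\|\le2\vartheta$. Put $\zeta=\frac12(\hat H+I)e$. By \eqref{eq:pr},
\[
(p-p^*)+\hat H(g-g^*)=\zeta.
\]
We also have $(g-g^*)^\top(p-p^*)\ge0$ and $\|g-g^*\|\le\|w-w^*\|\le2R$. Multiplying the display by $g-g^*$ gives $\|g-g^*\|_{\hat H}^2\le2R\|\zeta\|$. Hence
\[
\|p-p^*\|\le\|\zeta\|+\big(2R\|\hat H\|\|\zeta\|\big)^{1/2}.
\]
Return the first $d$ entries of the computed $p$, divided by $\sqrt\sigma$. A moderate value of $1/\vartheta$ makes the error at most $\delta$ in the $M$-norm.
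\end{proof}

\subsection{A sparse implementation of $\prox_\Psi$}
The remaining problem has short sparse samples and a separable regularizer, so a dual coordinate method applies.

\begin{proposition}\label{prop:euclid}
Let $\|y_0\|$, $1/\delta'$ and $1/\pi$ be moderate. With probability at least $1-\pi$, the point $\prox_\Psi(y_0)$ can be computed to within $\delta'$ in $O(sm\Lambda^2(n+\sqrt{n\hat\kappa}))$ operations.
\end{proposition}

\begin{proof}
Split the $i$th loss term into $n_i=\max\{1,\lceil\|\hat a_i\|^2/\hat\kappa\rceil\}$ equal parts, giving $n'\le2n$ parts in all. Each has the form $\varphi_l(b_l^\top y)$, where
\[
b_l=\frac{\hat a_i}{\sqrt{nn_i}},\qquad\varphi_l(z)=\frac{\phi_i(\sqrt{nn_i}\,z)}{nn_i}.
\]
Thus $\varphi_l$ is $1$-smooth and $\|b_l\|^2\le\hat\kappa/n$. Let $G=\psi+\frac12\|\cdot-y_0\|^2$. Its conjugate has gradient $\nabla G^*(v)=\prox_\psi(y_0+v)$, which is nonexpansive and acts coordinatewise. By Fenchel duality, $\prox_\Psi(y_0)=\nabla G^*(-\sum_l\alpha_l^*b_l)$, where $\alpha^*$ minimizes
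\[
D(\alpha)=\Big[\frac12\|\alpha\|^2+G^*\Big(-\sum_l\alpha_lb_l\Big)\Big]+\sum_l\Big[\varphi_l^*(\alpha_l)-\frac12\alpha_l^2\Big].
\]
Lemma~\ref{lem:apcg} applies to this splitting with $L=1+\hat\kappa/n$. Since $L>1$, its scalar step is a proximal step on $\varphi_l^*$, which Moreau's identity reduces to one on $\phi_i$.

Maintain the images of the two stored vectors under $\alpha\mapsto\sum_l\alpha_lb_l$. The $l$th partial derivative needs $\nabla G^*$ only on the support of $b_l$, so an iteration costs $O(sm\Lambda)$ operations.

Start from $\alpha_l^0=\varphi_l'(0)$, so that $0\in\partial\varphi_l^*(\alpha_l^0)$. The function $\psi$ has a subgradient of moderate norm at $Jx_0$, so $\prox_\psi$ maps points of moderate norm to points of moderate norm. Hence $D$ has a moderate subgradient at $\alpha^0$. As $D$ is $1$-strongly convex, the initial gap is moderate, and $\|\alpha-\alpha^*\|^2\le2(D(\alpha)-\min D)$. The primal point is a $\sqrt{2\hat\kappa}$-Lipschitz function of $\alpha$. By Markov's inequality, $O(n\sqrt L\,\Lambda)$ iterations suffice. Initialization and output cost $O(nsm\Lambda)$, since $d\le ns$.
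\end{proof}

\subsection{Computational complexity analysis}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $1\le m<d$. There is a randomized algorithm that is given only the problem, $x_0$, $\gamma_0$, $\epsilon$, $\Gamma$ and $m$, and that with probability at least $1-1/\Gamma$ returns $x$ with $\|x-x^*\|\le\epsilon$ after
\[
O\big(\Lambda^6m^3s\,(n+\sqrt{n\kappa_m})+\Lambda^7m^5\big)
\]
operations. The same bound holds with $\kappa(B)$ in place of $\kappa_m$, simultaneously for all L-BFGS matrices $B$ of memory $m$.
\end{theorem}

\begin{proof}
Compute $U$ and $W$ once. Run Algorithm~\ref{alg} for each of the $O(\Lambda)$ values $\sigma=2^j\mu/4\le\Gamma^2$ with $j\ge0$. Interleave the runs operation by operation, and return the first output. Choose $\delta$, with $1/\delta$ moderate, so that the right side of \eqref{eq:out} is at most $\epsilon$ in every run.

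As long as all earlier evaluations of $\prox_\Psi$ have met their tolerance, Corollary~\ref{cor:iter} supplies the hypotheses of Proposition~\ref{prop:scaled} for the next step. The total number of evaluations is then moderate. With a moderate $1/\pi$ in Proposition~\ref{prop:euclid}, they all succeed with probability at least $1-1/(2\Gamma)$. Assume this event and \eqref{eq:sketch}. The output of every run is then correct.

Let $\sigma$ be the largest grid value not exceeding $\mu_m/4$. Since $T_m\le\Gamma^2$, we have $T_m/\sigma\le8\kappa_m+2$, so $\hat\kappa=O(1+\kappa_m)$ by \eqref{eq:khat}. This run has $O(m\Lambda)$ iterations by Corollary~\ref{cor:iter}, and hence $N=O(m\Lambda)$ in Proposition~\ref{prop:scaled}. Its cost has three parts.
\begin{itemize}
\item Computing $U$, $W$ and all $\hat a_i$ takes $O(\Lambda(nsm^2+dm^3))$ operations.
\item The $O(m^2\Lambda^3)$ evaluations of $\prox_\Psi$ take $O(\Lambda^5m^3s(n+\sqrt{n\kappa_m}))$ operations.
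\item The remaining work takes $O(\Lambda^4dm^3+\Lambda^6m^5)$ operations. This includes computing each $\rho_t$ by the Woodbury formula.
\end{itemize}
Using $d\le ns$ and multiplying by the number of runs gives the bound. The last assertion is Lemma~\ref{lem:compare}.
\end{proof}

\begin{remark}\label{rem:cases}
For the squared loss, $F$ is $(\Sigma+\mu I)$-convex. Hence, for every separable $h$,
\[
\kappa_m\le\frac{\lambda_{m+1}+\dots+\lambda_d}{\mu+\lambda_{d-m}},
\]
and outliers at both ends of the spectrum are removed.

For Lipschitz losses, such as the logistic loss, and an $\ell_1$ penalty, we have $F(x)=\frac\mu2\|x\|^2+O(\|x\|)$ at infinity. A modulus $\mu_B$ valid on all of $\R^d$ must then satisfy $\mu_BB\preceq\mu I$. So $\kappa(B)\ge T_0/\mu$ for every $B\succ0$, whatever its structure. In contrast, $\kappa_m\le T_m/\mu$, and the ratio $T_m/T_0$ can be arbitrarily small.
\end{remark}

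\section{A lower bound for lazy updates}\label{sec:lower}
Algorithm~\ref{alg} departs from the iteration \eqref{eq:spqn}. We now show that a faster implementation of \eqref{eq:spqn} itself is not to be expected.

The orthogonal vectors problem asks whether two lists $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_N$ in $\{0,1\}^\ell$ contain a pair with $\xi_i^\top\zeta_j=0$. By the reduction of Williams \cite{Williams}, the randomized strong exponential time hypothesis implies the following. For every $\varepsilon>0$ there is a $c$ such that no randomized algorithm solves this problem for $\ell=\lceil c\log N\rceil$ in time $O(N^{2-\varepsilon})$. In this section, time is measured on a word RAM.

\begin{theorem}\label{thm:lower}
Assume this hypothesis. For every $\varepsilon\in(0,1)$ there is a $c$ such that no algorithm performs the following task in time $O(nd^{1-\varepsilon})$. The input consists of
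\begin{itemize}
\item an instance of \eqref{eq:main} with $h=\lambda\|\cdot\|_1$, $s\le c\log d$ and $d\le n\le cd\log d$, and a point $x_0$;
\item $m\le c\log d$ correction pairs, each a subsampled Hessian-vector product of $f$, whose L-BFGS matrix satisfies $\frac12I\preceq B\preceq2I$;
\item the random draws for $n$ steps of \eqref{eq:spqn} with $\eta=1/10$ and $p=1/n$.
\end{itemize}
The output is the vector of the first $m$ coordinates of each of $x_1,\dots,x_n$, to within $d^{-9}$.
\end{theorem}

\begin{proof}
Take an orthogonal vectors instance with $N$ large and $\ell=\Theta(\log N)$. Put
\[
m=\ell+2,\qquad d=m+N,\qquad n=(m+2)N,\qquad\theta=N^{-2},\qquad\mu=\theta^2,\qquad\lambda=(\ell-\tfrac12)\theta^2.
\]
Write $x=(u,z)\in\R^m\times\R^N$ and let $x_0=(\one,0)$. Let $\bar\xi_i=(0,1,\xi_i)\in\R^m$, and let $E\in\R^{N\times m}$ have rows $\theta(0,\ell,-\zeta_j)$. Then $Ee_1=0$, $\|E\|=o(1)$ and $(E\bar\xi_i)_j=\theta(\ell-\xi_i^\top\zeta_j)$.

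\emph{The samples.} There are $2N$ query samples $a=(e_1\pm\theta\bar\xi_i,\,0)$, with
\[
\phi'(t)=\min\{1,\max\{0,t-a^\top x_0\}\}-(m+2).
\]
There are also $mN$ auxiliary samples $(e_l,\frac N{1-\mu}E_{jl}e_j)$, for $l\le m$ and $j\le N$, with loss $\frac{1-\mu}2\min\{t,0\}^2$. Thus $\nabla f(x_0)=(-2e_1,0)+\mu x_0$.

\emph{The metric.} Average the Hessians of the $f_i$ at $-x_0$ over the $N$ auxiliary samples with index $l$. This matrix maps $\mathbf s_l=(e_l,0)$ to $\mathbf y_l=(e_l,Ee_l)$. Use these $m$ pairs, with $l=1$ last, so that the usual scaling $\sigma_0=\|\mathbf y_1\|^2/\mathbf y_1^\top\mathbf s_1$ equals $1$. Since $\mathbf s_l^\top\mathbf y_{l'}$ is $1$ for $l=l'$ and $0$ otherwise, the updates give $B=I+\sum_l(\mathbf y_l\mathbf y_l^\top-\mathbf s_l\mathbf s_l^\top)$. That is,
\[
\|(u,z)\|_B^2=\|u+E^\top z\|^2+\|z\|^2,
\]
and in particular $\|B-I\|=o(1)$.

\emph{One step.} Suppose that $w_k=x_0$, $z_k=0$ and $u_k>0$. Then $v_k=(g_k-\lambda\one,0)$, where
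\[
g_k=c_k(e_1\pm\theta\bar\xi_i)-2e_1+\mu u_k+\lambda\one.
\]
Here $c_k=0$ if an auxiliary sample is drawn, and $c_k=\min\{1,\max\{0,a^\top(x_k-x_0)\}\}$ if the query sample $a$ is drawn. Replace $\|u\|_1$ by its minorant $\one^\top u$ in the subproblem. The problem then separates in the variables $u+E^\top z$ and $z$, and its solution is
\begin{equation}\label{eq:step}
z_{k+1}=\eta\prox_{\lambda\|\cdot\|_1}(Eg_k),\qquad u_{k+1}=u_k-\eta g_k-E^\top z_{k+1}.
\end{equation}
This is the true step whenever $u_{k+1}>0$.

\emph{The reduced recursion.} Define $\tilde u_0=\one$ and $\tilde u_{k+1}=\tilde u_k-\eta g_k$, with $g_k$ evaluated at $(\tilde u_k,0)$. By induction, during the first $n$ steps the first coordinate grows by between $0.09$ and $0.2$ per step, and every other coordinate moves by at most $\theta$ per step. The other coordinates thus remain $1+o(1)$, and $\|g_k\|\le3$. Moreover, $c_k=1$ at each query sample drawn at a time $k\ge20$. Uniformly in $j$ and $k$,
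\begin{equation}\label{eq:force}
(Eg_k)_j=\theta^2\big(\pm c_k(\ell-\xi_i^\top\zeta_j)+o(1)\big).
\end{equation}
In particular, the vector $u_{k+1}$ in \eqref{eq:step} is positive whenever $u_k=\tilde u_k$. Each reduced step is a gradient step on a convex $2$-smooth function, and so is nonexpansive. Hence all $\tilde u_k$ can be computed to within $d^{-9}$ in time $N(\log N)^{O(1)}$.

\emph{Detection.} Suppose that the reference point is not refreshed during the $n$ steps, which has probability at least $1/4$. Call a query sample good if its $\xi_i$ is orthogonal to some $\zeta_j$. Until a good sample is drawn, \eqref{eq:force} gives $\|Eg_k\|_\infty<\lambda$, and so $x_{k+1}=(\tilde u_{k+1},0)$. Suppose that the first good sample is drawn at a time $k\ge20$. Then some $j$ has $|(Eg_k)_j|\ge\lambda+\theta^2/3$, and \eqref{eq:step} gives
\[
g_k^\top(\tilde u_{k+1}-u_{k+1})=\eta\sum_j|(Eg_k)_j|\max\{0,|(Eg_k)_j|-\lambda\}\ge\frac{\theta^4}{30}.
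\]
Hence $\|u_{k+1}-\tilde u_{k+1}\|\ge N^{-8}/90$, which is visible at accuracy $d^{-9}$.

To solve the orthogonal vectors instance, make the random draws and answer ``no'' if a refresh occurs. Otherwise test the first $20$ samples by brute force, and compare the output of the supposed algorithm with the $\tilde u_k$. If there is no orthogonal pair, neither test reports one. If there is one, it is detected with probability at least $(1-e^{-2})/4$. A constant number of repetitions solves the problem with bounded error in time $O(N^{2-\varepsilon/2})$. For $c$ large enough, this contradicts the hypothesis.
\end{proof}

The correction pairs in Theorem~\ref{thm:lower} are part of the input. The theorem concerns implementations that work for all stored pairs of the stated form. It makes no claim about the pairs produced by a typical run.

\section{Conclusions}\label{sec:concl}
On sparse data, the iterates of a stochastic proximal L-BFGS method are hard to compute lazily, yet the best bound that its metric can offer is attainable with sparse steps, up to a factor polynomial in the memory and in logarithms. Two facts account for this.
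\begin{itemize}
\item For $s$-sparse samples, removing $m$ dominant directions requires changing only $\widetilde O(sm)$ coordinates.
\item Each flat direction costs a logarithmic number of proximal steps, even if the direction is unknown and the objective is nonsmooth.
\end{itemize}
Theorem~\ref{thm:main} is a complexity result in exact arithmetic. Its factor $m^3\Lambda^6$ is large, and we make no claim about practical speed. The comparison is with the bounds given by $\kappa(B)$, not with the observed behavior of a method on each instance. The best power of $m$ remains open, as does the cost of exact lazy updates for bounded memory.

\end{document}
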